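# SATURATION: The Exact Limits of Root Cause Analysis from Shared Sensors in Nonlinear Systems with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

An engineer who diagnoses a plant often has its wiring diagram and sensor list, but not its equations. We determine exactly which root causes this knowledge can tell apart. Mechanisms and sensors are unknown generic smooth functions, driven by independent Gaussian autoregressive sources. The wiring may contain loops, sensors may be shared, and components may outnumber sensors. The answer rests on one combinatorial move, and repeating it gives the *saturation* of the diagram in polynomial time. We prove that two diagrams impose the same differential equations on the sensor response if and only if their saturations are isomorphic. It follows that two root cause sets are indistinguishable exactly when their saturated diagrams match. This holds for shifts of the sources, for progressive wear of components or sensors and, when the sensors determine the state, for abrupt changes of mechanisms. Deciding indistinguishability is graph-isomorphism-complete. Nonlinearity turns out to help: two sensors name all source faults on a loop of any length, whereas a linear loop must have every component measured.

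## 1 Introduction

Root cause analysis (RCA) has to return the name of a component. Data alone can at best show that some hidden source of variation has changed. The name must come from the system model, which records which components feed which and which sensors they affect. CULPRIT (Anonymous, 2027) diagnoses industrial systems from this information, and its authors conclude that the system model limits what can be localized. Their theory is linear. It gives a ranking guarantee that depends on unknown coefficients, a sufficient condition based on private sensors, and one family of ambiguous systems. It leaves open where the limit lies in the nonlinear model with loops in which they pose the problem.

Earlier results answer neighbouring questions. Structural fault isolation decides what can be diagnosed when the equations are available (Krysander & Frisk, 2008). Chen et al. (2024) find shifted latents under linear mixing, up to their names. Schkoda & Janzing (2026) narrow the root causes of a linear cyclic system to a shortlist. Dai et al. (2026) characterize equivalence of linear non-Gaussian models with latents and cycles. We know of no published necessary and sufficient criterion for naming root causes when the equations are both unknown and nonlinear.

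This paper gives such a criterion in three stages. Stage 1 recovers the map from sources to sensors, with the sources unlabelled. Stage 2, the main step, shows that this map reveals the saturation of the diagram and nothing more. Stage 3 attaches the fault to the diagram and compares saturations.

There are three contributions:

- We classify nonlinear diagrams up to equivalence, with arbitrary loops and sensor sharing, by a single move (Theorem 3.3).
- We characterize the distinguishable root cause sets, of any size, for three kinds of fault (Theorem 3.4), and determine the cost of deciding this (Proposition 3.5).
- We show that linearization can lose almost all diagnostic information (Section 4).

## 2 Component-Level RCA as a Naming Problem

**System model.** A plant has components $\mathcal C=\{1,\dots,m\}$, a possibly empty set $\mathcal Q$ of condition channels, and sensors $\mathcal X$. Its *variables* are $V=\mathcal C\cup\mathcal Q$. There is one equation, or *row*, for each variable and one for each sensor. A *pattern* $H$ gives each row $e$ a *scope* $H_e\subseteq V$, with $v\in H_v$ for $v\in V$.

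The *diagram* of the plant is the following pattern. The scope $H_c$ of a component holds $c$, its parents and the channels acting on it. The scope $H_s$ of a sensor holds the components and channels associated with it. A channel has $H_j=\{j\}$. We require only that every component has a directed path to a sensor.

**Generative view.** A *system* on $H$ is a tuple $h=(h_e)$ of smooth functions on $\mathbb R^V$, where $h_e$ depends only on the variables in $H_e$. Its derivatives of each positive order are bounded, and $|\det Dh_V|$ and all $|\partial_vh_v|$ are bounded away from zero. At operating point $u\in\mathbb R^{\mathcal Q}$, the state $z_t$ and the reading $x_t$ satisfy

$$h_V(z_t)=(\zeta_t,u),\qquad x_t=h_{\mathcal X}(z_t)+\varepsilon_t. \tag{1}$$

Solving row $c$ for its own variable gives a mechanism $z_t^{(c)}=f^{(c)}(z_t^{\mathrm{Pa}(c)},u,\zeta_t^{(c)})$ that is monotone in its source. A channel row only recalibrates that channel. By Hadamard's global inverse theorem, $h_V$ is a diffeomorphism. Hence

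$$x_t=F(\zeta_t,u)+\varepsilon_t,\qquad F=h_{\mathcal X}\circ h_V^{-1},$$

and we call $F$ the *response*.

**Sources and data.** The sources $\zeta^{(c)}$ are independent stationary Gaussian AR(1) processes. Their means $\mu_c$, standard deviations $\sigma_c>0$ and autocorrelations $\rho_c\in(0,1)$ are unknown and are collected in $\theta$. The noise has mean zero, is independent over time and of the sources, and is otherwise unknown. The *data* of a window are the laws of $(x_t)$ at all operating points in a fixed nonempty open set.

**Definition 2.1 (Faults).** We consider three kinds of fault with root cause set $S$.

(a) A *source fault* on $S\subseteq\mathcal C$ keeps the system. Between two windows it changes a fixed nonempty selection of $(\mu_c,\sigma_c,\rho_c)$ for each $c\in S$. Changing $\mu_c$ is a displacement fault in CULPRIT's sense, and changing $\sigma_c$ or $\rho_c$ is a velocity fault.

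(b) A *wear fault* on $S\subseteq\mathcal C\cup\mathcal X$ makes the rows in $S$ depend on a recorded age $\omega$. It is a system on the diagram $H[S]$, in which $\omega$ is a new channel acting on exactly those rows.

(c) An *abrupt fault* on $S\subseteq\mathcal C$ keeps the sources and replaces a system $h^0$ by a system $h^1$ that differs in the rows $S$. We view the pair as a system on the diagram $H^*[S]$. This diagram has an extra sensor row $c^*$ for each $c\in S$, with scope $H_c$ and function $h_c^1$.

For abrupt faults only, we assume that the sensors determine the state. That is, the association can assign distinct sensors to the components, and $|h_{\mathcal X}(z)-h_{\mathcal X}(z')|/|z-z'|$ is bounded away from zero over distinct $z,z'$ with equal channel coordinates.

A *case* consists of the functions and source parameters of a fault. We give systems the topology of uniform convergence of the functions and of each derivative. They then form a Baire space.

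**Definition 2.2 (Distinguishable root cause sets).** A set of cases is *generic* if it contains a residual set of systems, each with almost all source parameters. Two sets $S$ and $S'$ are *distinguishable* if there are generic sets of cases for $S$ and for $S'$ that never produce the same data.

Thus $S$ and $S'$ are distinguishable precisely when some rule decides between them correctly for generic cases.

**Why naming is hard.** A rival explanation may use other state variables, related to the true ones by an unknown nonlinear map. It may also give each source to another component and solve the loops in another direction. Ranks of the Jacobian detect only some of the contradictions that this can cause. The others appear in higher derivatives.

## 3 From Sensor Laws to Component Names

Proofs are deferred to Appendices B and C.

### 3.1 Stage 1: Source Separation

A *relabelling* is a map $\tau$ of $\mathbb R^m$ with $(\tau\zeta)_{\pi(c)}=a_c\zeta_c+b_c$, where $\pi$ is a permutation and each $a_c\ne0$. Fix an operating point.

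**Proposition 3.1 (Unlabelled response).** *Let $F:\mathbb R^m\to\mathbb R^{\mathcal X}$ be a response with $\partial_c^2F\not\equiv0$ for each $c$. For almost every $\theta$ the following holds. If a response $F'$ with $m$ sources, any parameters $\theta'$ and any noise gives the same sensor law, then $F=F'\circ\tau$ for a relabelling $\tau$ that carries the source law $\theta$ to $\theta'$.*

The response need not be injective. What remains unknown is the permutation $\pi$, which is exactly the information that a diagnosis needs.

### 3.2 Stage 2: Saturation of the Diagram

A diagram restricts $\pi$ by imposing differential equations on $F$. For example, a chain of three components with a sensor at its outlet has a response of the form $F=g(f(\zeta_1,\zeta_2),\zeta_3)$. Therefore

$$\partial_1\partial_3F\cdot\partial_2F=\partial_2\partial_3F\cdot\partial_1F,$$

which singles out the last source. Let $\mathfrak p(H)$ be the set of all such equations. These are the polynomials over $\mathbb Q$ in the derivatives $\partial^\alpha F_s$, $|\alpha|\ge1$, that vanish identically for every system on $H$. We will compare these sets without computing them.

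**Definition 3.2 (Move, saturation and match).** A *move* $(K,B,U)$ consists of a set $K\subseteq V$, a nonempty set $B$ of rows, and a set $U$ of distinct representatives of their scopes, one for each row. It must satisfy two conditions:

1. $H_e\subsetneq K$ for every $e\in B$.
2. $H_f\supseteq K$ for every row $f\notin B$ whose scope meets $U$.

The move replaces the scopes of the rows in $B$ by $K$. A pattern that admits no move is *saturated*. A *saturation* $\overline H$ is obtained by applying moves until none is left.

A permutation $\pi$ of the components is a *match* from $H$ to $H'$ if some permutation $\gamma$ of $V$ satisfies

$$\gamma(\overline H_e)=\overline{H'}_{\pi(e)}\qquad\text{for every row }e.$$

Here $\pi$ fixes the sensor and channel rows, except that $\pi(c^*)=\pi(c)^*$.

A move is invisible in the data, because redefining the hidden variables in $U$ absorbs any new dependence of the rows $B$ on $K$. The next theorem says that nothing else is invisible.

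**Theorem 3.3 (Saturation is a complete invariant).** *For patterns $H$ and $H'$ with the same variables and rows, the following are equivalent.*

*(i) The identity is a match from $H$ to $H'$.*

*(ii) $\mathfrak p(H)=\mathfrak p(H')$.*

*(iii) Any two residual sets of systems, one on $H$ and one on $H'$, contain systems with the same response.*

The theorem holds for every choice of saturations. Hence the saturation is unique up to renaming variables, and matches do not depend on the order of the moves.

### 3.3 Stage 3: Shift Localization

The matches from $H$ to itself form a group $\Gamma(H)$.

**Theorem 3.4 (Exact limit of localization).** *Let $H$ be any diagram. Root cause sets $S$ and $S'$ are indistinguishable if and only if*

*(a) for source faults, $S'=\pi(S)$ for some $\pi\in\Gamma(H)$;*

*(b) for wear faults, there is a match from $H[S]$ to $H[S']$;*

*(c) for abrupt faults, there is a match $\pi$ from $H^*[S]$ to $H^*[S']$ with $\pi(S)=S'$.*

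*In (a), if the true case is generic with root cause set $S$, then every source fault on $H$ with the same data has root cause set $\pi(S)$ for some $\pi\in\Gamma(H)$. This rival need not be generic.*

In particular, the best possible answer for a single source fault is its orbit under $\Gamma(H)$. All combinations of source faults can be named exactly when $\Gamma(H)$ is trivial. Part (b) also decides when a drifting sensor can be told from a worn component.

**Proposition 3.5 (Cost of the criterion).** *A saturation can be computed in polynomial time, and each test in Theorem 3.4 reduces in polynomial time to graph isomorphism. Deciding whether two single source faults are indistinguishable is graph-isomorphism-complete, even with acyclic wiring and one sensor.*

## 4 Worked Systems

We apply the criterion to small models of a gas path and an air loop, with no channels other than age. Table 1 summarizes the results, which are exact calculations.

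**Table 1: Components whose source faults are confused.**

| System | Sensor scopes | Linear equations | Generic nonlinear equations |
|---|---|---|---|
| Chain of $m\ge3$ | $\{m\}$ | all | only $1$ and $2$ |
| Loop of $m\ge3$ | $\{m\}$ | all | $c$ and $m+1-c$ |
| Loop of $m\ge3$ | $\{m\},\{1\}$ | $2,\dots,m$ | none |
| Turbine pair $a\to b$ | $\{a,b\},\{b\}$ | $a$ and $b$ | $a$ and $b$ |
| Pair with common feed $p$ | $\{p\},\{a,b\},\{b\}$ | $a$ and $b$ | none |

**A test for saturation.** Suppose that every variable has a path to a sensor. A nonempty set $U$ then meets more than $|U|$ scopes: those of its own rows, and that of the row through which such a path leaves $U$. So a move can enlarge only scopes that lie strictly inside another scope.

**Chains.** The component scopes are $\{1\},\{1,2\},\dots,\{m-1,m\}$. One move enlarges the first to $\{1,2\}$, and another enlarges the sensor scope to $\{m-1,m\}$. No strict inclusion remains, and $\Gamma$ only exchanges $1$ and $2$.

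Under wear at $c$, the age row acquires the scope of row $c$. Its distance along the chain from the sensor determines $c$. One outlet sensor therefore distinguishes wear at all $m$ components.

**Loops.** The component scopes are $\{c-1,c\}$ modulo $m$. A local sensor at $v$ cannot be enlarged, because the two component scopes through $v$ share only $v$. So the diagram is saturated, and $\Gamma$ comes from the symmetries of the cycle that fix the measured states. One sensor leaves a reflection. Two adjacent sensors leave nothing, and all $2^m$ root cause sets are distinguishable.

In a linear chain or loop, an unmeasured component $c$ enters only through

$$z_{c+1}=\beta_{c+1}\beta_cz_{c-1}+(\beta_{c+1}\zeta_c+\zeta_{c+1}).$$

The two sources can be rescaled and exchanged, so a linear loop must have every component measured.

**A shared turbine sensor.** All scopes of the pair $a\to b$ saturate to $\{a,b\}$. The ambiguity in Proposition C.9 of Anonymous (2027) therefore survives nonlinearity in this system.

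Now let a measured component $p$ feed both $a$ and $b$. A linear system is still ambiguous: if $\beta$ is the gain from $a$ to $b$, replacing $z_a$ by $z_b-\beta z_a$ exchanges the two sources. In the nonlinear system, the only move enlarges the sensor scope $\{b\}$ to $\{a,b\}$. The component scopes keep their distinct sizes $1,2,3$, so $\Gamma$ is trivial.

## 5 Conclusion

For generic nonlinear systems, the saturated diagram determines exactly which root causes can be named. It can be computed before any data are collected, and it can show that far fewer sensors suffice than a linear analysis suggests.

The results concern population laws. They give no sample sizes, and these may be large for nearly linear systems. We assume scalar states and do not classify abrupt faults when the sensors fail to determine the state. We also place no stability bound on loop gains. Such a bound is extra information and can remove an ambiguity, such as the reflection of a loop.

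## A Related Work

**Linear equivalence.** A generic matrix with a given support represents a transversal matroid. Bondy & Welsh (1971) determined when the support can grow without changing the matroid. Mason and Bondy proved that the maximal support is unique (see Bondy, 1972). Theorem 3.3 is a nonlinear counterpart of these results. The closest causal result is the linear equivalence theory of Dai et al. (2026), which also allows the number of latents to vary. Section 4 shows that the linear and nonlinear equivalences differ. The reflection of a loop is the cycle reversal of Lacerda et al. (2008).

**Superpositions of smooth functions.** The equation in Section 3.2 is classical (Buck, 1979). Farhoodi et al. (2019) characterize functions computed on trees. Filom et al. (2020) prove that differential constraints exist for feedforward networks of limited fan-in. We decide when two diagrams have the same constraints, allowing loops but giving each component its own source. Comparing tangent spaces at a generic point is a standard method for tensor identifiability (Chiantini & Ottaviani, 2012). The count in Lemma C.5 is in the spirit of rank bounds for webs (Pereira & Pirio, 2015).

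**Source separation and context variables.** Stage 1 builds on separation by autocorrelation (Belouchrani et al., 1997) and on the product eigenfunctions of slow feature analysis (Sprekeler et al., 2014). We include a proof because the theorems of Hyvärinen & Morioka (2017) and Hälvä et al. (2021) require injective mixing. Treating age as an extra variable follows the use of context variables in Mooij et al. (2020).

## B Proofs for Stage 1

**Proof of Proposition 3.1.** Both models have the same sensor mean, which we subtract. Let $w_t$ be the standardized sources and put $G(w)=F(\mu+\sigma w)$. Let $P_\alpha$ be the orthonormal Hermite polynomials, and write

$$G_\alpha=\mathbb E[GP_\alpha],\qquad G_{\alpha,\beta}=\mathbb E[P_\alpha GP_\beta].$$

Define $G'$ in the same way for the second model. Gaussian integration by parts gives

$$G_\alpha=\sigma^\alpha(\alpha!)^{-1/2}\,\mathbb E[\partial^\alpha F(\mu+\sigma w)].$$

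So $G_\alpha$ vanishes outside $\mathcal I=\{\alpha\neq0:\partial^\alpha F\not\equiv0\}$. The set $\mathcal I\cup\{0\}$ is downward closed and contains each $2\mathbf e_c$.

*The exceptional set.* We require two conditions. The numbers $\log\rho_c$ are linearly independent over $\mathbb Q$. The vectors $G_\alpha$, $\alpha\in\mathcal I$, are linearly independent over the real algebraic numbers.

The first holds almost everywhere. For the second, fix one of the countably many nontrivial finite coefficient families $(k_\alpha)$. The bounded function $\sum k_\alpha\sigma^\alpha(\alpha!)^{-1/2}\partial^\alpha F$ is nonzero for almost every $\sigma$, because its value at a suitable point is a nonzero polynomial in $\sigma$. Its Gaussian convolution is then a nonzero analytic function of $\mu$ and vanishes only on a null set.

*Moments.* Mehler's formula states that $\mathbb E[P_\alpha(w_t)\mid w_0]=(\rho^\alpha)^{|t|}P_\alpha(w_0)$. Noise drops out of products at distinct times. By the Markov property, for $a,b\ge1$,

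$$\mathbb E[x_0\otimes x_a]=\sum_\alpha(\rho^\alpha)^a\,G_\alpha\otimes G_\alpha, \tag{2}$$

$$\mathbb E[x_{-a}\otimes x_0\otimes x_b]=\sum_{\alpha,\beta}(\rho^\alpha)^a(\rho^\beta)^b\,G_\alpha\otimes G_{\alpha,\beta}\otimes G_\beta. \tag{3}$$

The sums converge absolutely, since the linear growth of $G$ gives $\|GP_\alpha\|_2=O((1+|\alpha|)^{1/2})$. They are the moments of finite signed measures on $[0,1]$ and $[0,1]^2$. The sensor law therefore determines those measures.

The terms of Equation 2 are positive semidefinite and cannot cancel. Hence $\rho_c=(\rho')^{\beta_c}$ for some multi-index $\beta_c$. The $m$ numbers $\log\rho'_c$ must then be independent over $\mathbb Q$, and the matrix $M$ with columns $\beta_c$ is nonsingular. Comparing atoms in Equations 2 and 3 gives signs $s_\alpha$ with

$$G'_{M\alpha}=s_\alpha G_\alpha,\qquad G'_{M\alpha,M\beta}=s_\alpha s_\beta G_{\alpha,\beta}\qquad(\alpha,\beta\in\mathcal I). \tag{4}$$

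All other Hermite coefficients of $G'$ vanish.

*The matrix $M$ is a permutation.* Equation 4 gives $\sqrt2\,G_{2\mathbf e_c}=G_{\mathbf e_c,\mathbf e_c}=G'_{\beta_c,\beta_c}$. The Hermite expansion of $P_{\beta_c}^2$ is finite and has algebraic coefficients. Its coefficient of $P_{2\beta_c}$ is $\sqrt{(2\beta_c)!}/\beta_c!$. Express both sides in the independent vectors $G_\alpha$ and compare the coefficients of $G_{2\mathbf e_c}$. This gives $\prod_j\binom{2\beta_{cj}}{\beta_{cj}}=2$, so $|\beta_c|=1$.

*The signs.* Permute and reflect the standardized sources of the second model so that $M=I$ and every $s_{\mathbf e_c}=1$. Suppose that $G$ and $G'$ have equal coefficients up to degree $k\ge1$, and let $|\alpha|=k$. If $\alpha+\mathbf e_c\notin\mathcal I$, both coefficients at $\alpha+\mathbf e_c$ vanish. Otherwise $\alpha\in\mathcal I$ and $s_\alpha=1$, so $G'_{\alpha,\mathbf e_c}=G_{\alpha,\mathbf e_c}$. The Hermite recurrence

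$$G_{\alpha,\mathbf e_c}=\sqrt{\alpha_c+1}\,G_{\alpha+\mathbf e_c}+\sqrt{\alpha_c}\,G_{\alpha-\mathbf e_c}$$

then gives $G'_{\alpha+\mathbf e_c}=G_{\alpha+\mathbf e_c}$. By induction $G'=G$, and undoing the standardization gives $\tau$. □

The $\rho_c$ are distinct. So for given $\theta$ and $\theta'$ there are at most $2^m$ candidates for $\tau$, all with the same permutation.

## C Theory for Stages 2 and 3

We first fix the generic sets and show that moves preserve responses. We then prove that any hidden enlargement of a scope forces a move to exist. The main results follow at the end.

### C.1 Typical systems

Call a system *typical* if, at each $z$ with $h_V(z)$ rational, its Taylor coefficients of positive order are algebraically independent over $\mathbb Q$. Throughout, we count only the coefficients that the scopes allow.

**Lemma C.1 (Typical systems).** *Typical systems are residual. A polynomial lies in $\mathfrak p(H)$ if and only if it vanishes for one typical response at one rational point. On a diagram, a typical response has $\partial_cF_s\neq0$ and $\partial_c^2F_s\ne0$ at all rational points whenever $c$ has a path to $s$.*

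*Proof.* Fix a rational point, its preimage $z$, and a nonzero rational polynomial in the Taylor coefficients. Its nonvanishing is an open condition. The condition is dense, since small bump functions vanishing at $z$ perturb finitely many coefficients freely. There are countably many such conditions.

Each derivative of $F$ is a fixed rational function of the Taylor coefficients, whose denominator is a power of $\det Dh_V$. A relation that holds at algebraically independent values therefore holds always.

For the last claim, it suffices to exhibit one choice of Taylor coefficients. Take linear equations with gain one along a simple path from $c$ to $s$ and zero elsewhere, and replace $h_s$ by $h_s+h_s^2$. □

**Lemma C.2 (No accidental symmetry).** *For a residual set of systems on a diagram, no relabelling $\tau\neq\mathrm{id}$ satisfies $F(\tau\,\cdot,u)=F(\cdot,u)$ at a rational $u$.*

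*Proof.* Fix a rational $u$ and omit it. The nonidentity relabellings form a manifold of dimension $2m$, which is a countable union of compact sets. Having a symmetry in one compact set is a closed condition. It thus suffices to approximate each typical system by systems without symmetry.

Put $N=2m+1$ and, for small $\eta$, define

$$\phi_\eta(w)_c=w_c+\sum_{j=0}^{2N-1}\eta_{cj}\tanh^j w_c.$$

Replacing $h_{\mathcal C}$ by $\phi_\eta^{-1}\circ h_{\mathcal C}$ gives a nearby system with response $F\circ\phi_\eta$. Let $Z$ be the set of pairs $(\eta,\tau)$ for which $\tau\neq\mathrm{id}$ is a symmetry of this response.

At a point of $Z$, choose $c$ with $(\tau w)_c\not\equiv w_c$, and a sensor $s$ that $c$ reaches. By Lemma C.1 we can choose $w^1,\dots,w^N$ with $\partial_cF_s(\phi_\eta w^i)\neq0$ such that the $2N$ numbers $w_c^i,(\tau w^i)_c$ are distinct. The $N$ functions

$$F_s(\phi_\eta w^i)-F_s(\phi_\eta\tau w^i)$$

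vanish on $Z$. By Lagrange interpolation, their differentials in $(\eta_{cj})_j$ are independent at the chosen point. So countably many submanifolds of codimension $N>2m$ cover $Z$, and its projection to the $\eta$ coordinates is null. □

### C.2 Moves preserve responses

**Lemma C.3 (Exchange).** *Statement (i) of Theorem 3.3 implies (iii). The two systems can be chosen in any open sets that contain all linear systems with algebraically independent coefficients.*

*Proof.* Let two patterns differ by a move $(K,B,U)$, in either direction. Let $h$ be a system on the first, and let $g=(g_e)_{e\in B}$ have the scopes of the second. Put

$$\kappa_g(z)=(g(z),z_{V\setminus U}),\qquad \chi=\kappa_{h_B}^{-1}\circ\kappa_g,\qquad \Phi(h,g)=(h\circ\chi,\,h_B).$$

Take a linear pair $(h,g)$ with algebraically independent coefficients. Both maps $\kappa$ are invertible there, because $B$ is matched to $U$. They remain diffeomorphisms for all nearby pairs.

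The map $\chi$ fixes the coordinates outside $U$, and $\chi_U$ depends only on $z_K$. The rows $B$ of $h\circ\chi$ equal $g$. Rows that miss $U$ are unchanged. All other rows contain $K$ and so keep their scopes. Thus $h\circ\chi$ has the second pattern, and it has the same response as $h$.

The same formula with the two patterns exchanged inverts $\Phi$. Composition and inversion are continuous here, by the chain rule and the bounds on derivatives. So $\Phi$ is a homeomorphism between neighbourhoods of two linear pairs. On linear pairs it is birational over $\mathbb Q$, so it preserves algebraic independence. A linear tuple with algebraically independent coefficients is a system, and so is every nearby tuple.

Apply these maps along the moves from $H$ to $\overline H$, rename the variables, and continue backwards from $\overline{H'}$ to $H'$. Use a fresh factor $g$ for each move, and start at a linear point whose coefficients are jointly algebraically independent. We obtain a homeomorphism between nonempty open subsets of

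$$\{\text{systems on }H\}\times\mathcal N\qquad\text{and}\qquad\{\text{systems on }H'\}\times\mathcal N',$$

where $\mathcal N$ and $\mathcal N'$ are the completely metrizable spaces of auxiliary rows. It preserves the response. Both residual sets pull back to residual subsets of its domain. By Baire's theorem they meet in every neighbourhood of the starting point. □

### C.3 Hidden enlargements force a move

This subsection works with formal power series over a field $\Bbbk$ of characteristic zero. Write $\mathcal O_K=\Bbbk[[z_K]]$ and $\mathcal O=\mathcal O_V$, with maximal ideal $\mathfrak m$. A *free system* on $H$ has rows $h_e\in\mathcal O_{H_e}$ with zero constant terms and with all remaining coefficients algebraically independent over $\mathbb Q$.

Let $J=Dh$, and let $\mathbf 1_e$ be the unit vector of row $e$. For $Y\in\mathcal O^V$, write $Yg=\sum_vY_v\partial_vg$. The first-order deformations of $h$ that respect the pattern, up to a change of state coordinates, form the space

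$$T(h)=\{JX+a:\ X\in\mathcal O^V,\ a_e\in\mathcal O_{H_e}\text{ for all }e\}.$$

Derivations of $\Bbbk$ act on series through their coefficients. In characteristic zero, a derivation can be prescribed freely on an algebraically independent set. So if $h$ is free, every tuple $b$ with $b_e\in\mathcal O_{H_e}\cap\mathfrak m$ equals $\delta h$ for some derivation $\delta$.

**Lemma C.4 (Transport).** *Let $h$ and $h'$ be free systems on $H$ and $H'$, with $h=h'\circ\psi$ for an invertible formal coordinate change $\psi$. Then $T(h')\circ\psi\subseteq T(h)$.*

*Proof.* Since $J=(J'\circ\psi)D\psi$, the matrices $J$ and $J'\circ\psi$ have the same image. Constant vectors lie in $T(h)$. For a tuple $a'$ with the scopes of $H'$ and no constant terms, choose $\delta$ with $\delta h'=a'$. Then $a'\circ\psi=\delta h-(J'\circ\psi)\delta\psi\in T(h)$. □

Let $H_e\subsetneq K$. We say that a free system *absorbs* $(e,K)$ if

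$$\mathbf 1_e=JY+a \tag{5}$$

has a solution with $Y\in\mathcal O^V$, with $a_f\in\mathcal O_{H_f}$ when $H_f\supseteq K$, and with $a_f=0$ otherwise. Multiplying Equation 5 by elements of $\mathcal O_K$ shows that then $\mathcal O_K\mathbf 1_e\subseteq T(h)$. The next lemma is a strong converse: the powers of a single series suffice.

**Lemma C.5 (One series suffices).** *Let $h$ be free and $H_e\subsetneq K$. Let $y\in\mathcal O_K$ involve every variable of $K$, and let $0\ne r\in\mathcal O_K$. If $ry^j\mathbf 1_e\in T(h)$ for all $j\ge0$, then $h$ absorbs $(e,K)$.*

*Proof.* Fix $k\ge1$ and work modulo the ideal $(z_{V\setminus K})^k$. Tuples of series then form a free $\mathcal O_K$-module of finite rank. The possible right sides of Equation 5 form a submodule $\mathcal M$. It is generated by the vectors $z^\alpha J_{\cdot v}$ with $\alpha$ supported off $K$, and the vectors $z^\alpha\mathbf 1_f$ with $H_f\supseteq K$ and $\alpha$ supported on $H_f\setminus K$.

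Suppose that $\mathbf 1_e$ is outside the span of $\mathcal M$ over the fraction field of $\mathcal O_K$. Then some $\mathcal O_K$-linear form $\ell$ vanishes on $\mathcal M$ but not at $\mathbf 1_e$. Apply it to the hypothesis. Only rows whose scope misses a variable of $K$ contribute, so

$$r\,\ell(\mathbf 1_e)\,y^j=\sum_{i=1}^{L}\nu_i\,a_{ij}\qquad(j\ge0). \tag{6}$$

Here $L$ and $\nu_i\in\mathcal O_K$ do not depend on $j$, and $a_{ij}\in\mathcal O_{K\setminus\{v_i\}}$ for some $v_i\in K$.

Take $N>L$ copies $z_{v,1},\dots,z_{v,N}$ of each variable in $K$. For each $p\in\{1,\dots,N\}^K$, substitute $z_v=z_{v,p_v}$ in Equation 6. View the results as vectors indexed by $p$, over the fraction field of the power series in the copies. The values $y(p)$ are distinct, since they involve different sets of variables. By the Vandermonde determinant, the left sides span a space of dimension $N^{|K|}$. The right sides lie in a space of dimension at most $LN^{|K|-1}$, a contradiction.

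It remains to clear denominators. Each entry of the generator matrix is a rational number or a rational multiple of a series $\partial^\beta h_f(z_K,0)$ with $\beta\neq0$ supported in $H_f$. These series have algebraically independent constant terms. Every nonzero minor therefore has a nonzero constant term and is a unit. Cramer's rule gives $\mathbf 1_e\in\mathcal M$.

Thus Equation 5 is solvable modulo $\mathfrak m^k$ for every $k$. The truncated solutions form nonempty finite-dimensional affine spaces. Their images at each fixed order stabilize, so a compatible sequence of them exists. That sequence is a formal solution. □

**Lemma C.6 (Absorption gives a move).** *If some free system on $H$ absorbs some pair, then $H$ admits a move.*

*Proof.* Among all absorbed pairs, for all free systems on $H$ over all fields, choose $(e,K)$ with $|K|$ largest. Let $h,Y,a$ satisfy Equation 5.

*Step 1: $Y_v\in\mathcal O_K$ for every $v\in K$.* Put $Z=h_eY$. Then $Zh_e=h_e$. For a row $f$ with $H_f\supseteq K$ we have $Zh_f=-h_ea_f\in\mathcal O_{H_f}\cap\mathfrak m$. For every other row, $Zh_f=0$. Hence some derivation $\delta$ of $\Bbbk$ satisfies $\delta h=Zh$.

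The derivation $\mathcal D=\delta-Z$ of $\mathcal O$ kills $h$ and preserves every power of $\mathfrak m$. With a new indeterminate $\lambda$, the map $\exp(\lambda\mathcal D)$ is therefore a continuous ring homomorphism that fixes $h$. On $\Bbbk$ it is the field embedding $\iota=\exp(\lambda\delta)$ into $\Bbbk((\lambda))$. It sends $z$ to an invertible coordinate change $\psi=z-\lambda Z+O(\lambda^2)$. Writing $h^\iota$ for $h$ with $\iota$ applied to its coefficients, we get

$$h=h^\iota\circ\psi\qquad\text{over }\Bbbk((\lambda)).$$

The system $h^\iota$ is free and absorbs $(e,K)$. By Lemma C.4, $g(\psi_K)\mathbf 1_e\in T(h)$ for every polynomial $g$.

Let $K'\supseteq K$ be the set of variables that occur in $\psi_K$. A suitable rational linear combination $y$ of the $\psi_v$, $v\in K$, involves all of them. By Lemma C.5, $(e,K')$ is absorbed, so maximality gives $K'=K$. The coefficient of $\lambda$ now shows that $h_eY_v\in\mathcal O_K$ for $v\in K$. We have $h_e\in\mathcal O_K$, and $h_e\neq0$ because $Yh_e=1$. Hence $Y_v\in\mathcal O_K$.

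*Step 2: if $v\in K$ and $Y_v\ne0$, then every scope containing $v$ is comparable with $K$.* Let $v\in H_f$ and $H_f\not\supseteq K$. For $b\in\mathcal O_{H_f}$, choose $\delta$ with $\delta h=(b-b(0))\mathbf 1_f$. Applying it to Equation 5 gives

$$0=(Yb)\mathbf 1_f+J\,\delta Y+\delta a.$$

The tuple $\delta a$ obeys the same restrictions as $a$. Hence $g\,(Yb)\mathbf 1_f\in T(h)$ for all $g\in\mathcal O_K$. Because $z_v$ lies in both $\mathcal O_K$ and $\mathcal O_{H_f}$,

$$g\,b\,Y_v\mathbf 1_f=g\,Y(z_vb)\mathbf 1_f-gz_v\,(Yb)\mathbf 1_f\in T(h).$$

Every polynomial in the variables $K\cup H_f$ is a sum of products $gb$. Lemma C.5, with $r=Y_v$ and $y=\sum_{w\in K\cup H_f}z_w$, shows that $(f,K\cup H_f)$ is absorbed. Maximality gives $H_f\subseteq K$.

*Step 3: the move.* Call a row *small* if its scope lies strictly inside $K$. On the small rows, Equation 5 is the linear system

$$\sum_{v\in K}J_{fv}\xi_v=(\mathbf 1_e)_f,$$

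and $\xi=Y_K$ solves it. Over the fraction field of $\mathcal O$, choose a solution $\xi$ whose support $U$ is minimal inside the support of $Y_K$. The set $U$ is nonempty, and by minimality its columns are independent. Choose a set $B$ of small rows such that $J[B,U]$ is square and invertible. A nonzero term of its determinant matches $B$ to $U$. Moreover, the entries of $\xi$ lie in the field generated over $\mathbb Q$ by $J[B,U]$.

A small row outside $B$ that met $U$ would satisfy a nontrivial linear equation over that field. This is impossible, since the nonzero entries of $J$ have algebraically independent constant terms. By Step 2, every row outside $B$ that meets $U$ therefore contains $K$. So $(K,B,U)$ is a move. □

### C.4 Proofs of the main results

**Proof of Theorem 3.3.** Lemma C.3 gives (i)⇒(iii). Applying (iii) to the typical systems gives (ii), by Lemma C.1.

Assume (ii). The implications just proved give $\mathfrak p(H)=\mathfrak p(\overline H)$, and likewise for $H'$. We may thus assume that both patterns are saturated.

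Take free systems $h$ on $H$ and $h''$ on $H'$ over $\mathbb C$. As in Lemma C.1, the relations among the derivatives of their formal responses at the origin are $\mathfrak p(H)$ and $\mathfrak p(H')$. These agree, so a field isomorphism sends the response coefficients of $h''$ to those of $h$. It extends to an embedding into $\mathbb C$ of the countable field generated by the coefficients of $h''$. The image $h'$ of $h''$ is free and has the same response as $h$. Hence

$$h=h'\circ\psi,\qquad\psi=(h'_V)^{-1}\circ h_V.$$

Fix a row $e$, and let $K$ be the set of variables occurring in the series $\psi_v$, $v\in H'_e$. Since $h_e=h'_e\circ\psi$, we have $H_e\subseteq K$. Choose a linear combination $y$ of these series that involves all of $K$. Lemma C.4 gives $y^j\mathbf 1_e\in T(h)$ for all $j$. If $K\ne H_e$, Lemmas C.5 and C.6 would give a move on the saturated pattern $H$. So $K=H_e$, and

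$$\operatorname{span}\{d\psi_v(0):v\in H'_e\}\subseteq\operatorname{span}\{dz_v:v\in H_e\}.$$

Thus $|H'_e|\le|H_e|$. By symmetry the sizes are equal, and so are the two spans.

Both $(d\psi_v(0))_v$ and $(dz_v)_v$ are bases. Intersecting the spans therefore gives

$$\Big|\bigcap_{e\in A}H_e\Big|=\Big|\bigcap_{e\in A}H'_e\Big|\qquad\text{for every set }A\text{ of rows}.$$

By inclusion–exclusion, the two patterns have equally many variables that lie in exactly the scopes of $A$. Pairing these variables, for each $A$, defines the permutation $\gamma$ required by (i). □

**Corollary C.7 (Naming).** *Let $h$ be typical on $H$ and let $h'$ be a system on $H'$. Suppose that $F(\zeta,u)=F'(\tau\zeta,u)$ on a nonempty open set, up to invertible affine maps of individual sensors. If $h'$ is typical or $H'=H$, then the permutation $\pi$ of $\tau$ is a match.*

*Proof.* Rename the components of $H'$ by $\pi^{-1}$ to obtain $H''$. Invertible affine maps of individual rows preserve systems, so $F$ agrees on an open set with a response on $H''$. Evaluating at a rational point gives $\mathfrak p(H'')\subseteq\mathfrak p(H)$.

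If $h'$ is typical, the reverse inclusion follows in the same way. If $H'=H$, then $\mathfrak p(H'')$ is the image of $\mathfrak p(H)$ under a permutation of indeterminates that has finite order. Iterating the inclusion again gives equality. Theorem 3.3 concludes the proof. □

**Proof of Theorem 3.4.** *Equal data force a match.* We first choose the generic sets. Take typical systems, which in (a) also satisfy Lemma C.2. In (c), require $h^0$, $h^1$ and the system on $H^*[S]$ to be typical. This is a residual condition, because the projections to $h^0$ and $h^1$ are continuous and open. Take source parameters for which Proposition 3.1 applies in each window at every rational $u$. By Lemma C.1 and Fubini's theorem, almost all parameters qualify.

Suppose that two cases have the same data. At each rational observed $u$, Proposition 3.1 gives a relabelling $\tau^i$ for each window $i$ with

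$$F^i(\cdot,u)=F'^i(\tau^i\,\cdot,u). \tag{7}$$

There are finitely many choices of these relabellings, and each choice satisfies Equation 7 on a closed set of $u$. These sets contain the rational observed points, so they cover the observed operating points. One of them therefore has interior. Fix that choice and such an open set.

(b) The ages form a single window, and Corollary C.7 gives the match.

(a) Each case has one response for both windows. At a rational $u$, the map $(\tau^1)^{-1}\tau^0$ is thus a symmetry of $F(\cdot,u)$, and Lemma C.2 gives $\tau^0=\tau^1$. One relabelling carries the source laws of both windows to those of the rival, so $S'=\pi(S)$. Corollary C.7 gives $\pi\in\Gamma(H)$. Nothing here required the rival to be generic.

(c) Both relabellings carry $\theta$ to $\theta'$, so they have the same permutation $\pi$. Put $\Theta=h^1_{\mathcal C}\circ(h^0_V)^{-1}$, and define $\Theta'$ likewise. Then

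$$F^0(\zeta,u)=F^1(\Theta(\zeta,u),u). \tag{8}$$

The responses are injective in $\zeta$. Equations 7 and 8 therefore give $\tau^1\Theta(\zeta,u)=\Theta'(\tau^0\zeta,u)$.

For $c\notin S$ we have $\Theta_c=\zeta_c$. For $c\in S$, the function $\Theta_c$ is the response of row $c^*$, and by Lemma C.1 it is affine on no open set. The same holds for $\Theta'$, so $S'=\pi(S)$. The responses on $H^*[S]$ and $H^*[S']$ now satisfy Corollary C.7, with $c^*$ paired to $\pi(c)^*$.

*A match gives equal data.* Let any two generic sets of cases be given, and rename the components so that the match is the identity. Lemma C.3 gives systems in the two residual sets with the same response. In (c), the admissible pairs form an open set that contains all linear pairs with algebraically independent coefficients, so the lemma applies there too. Equation 8 then shows that the responses agree in both windows.

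The two sets of source parameters have full measure and so intersect. With common parameters and common noise, the two cases have identical data. □

**Proof of Proposition 3.5.** *Finding a move.* Given a move $(K,B,U)$, replace $K$ by the intersection of the scopes of the rows outside $B$ that meet $U$. Use $V$ if there are no such rows. The result is still a move. For any $v\in U$, those rows are exactly the rows whose scopes contain $v$ and have at least $|K|$ elements. So it suffices to try $|V|^2$ sets $K$, one for each variable and size threshold.

Fix $K$. Keep the variables that lie in some scope strictly inside $K$ and lie only in scopes comparable with $K$. For a set $U$ of kept variables, let $N(U)$ be the set of rows whose scopes lie strictly inside $K$ and meet $U$. A move with this $K$ requires a nonempty such $U$ with $|N(U)|\le|U|$.

Conversely, take an inclusion-minimal such $U$. Minimality and the absence of isolated variables give $|N(U)|=|U|$. Hall's theorem then matches $N(U)$ to $U$, so $(K,N(U),U)$ is a move.

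Again by Hall's theorem, a set of kept variables contains such a $U$ exactly when duplicating one of its variables leaves no matching that covers them all. Matching tests and greedy deletion thus find a minimal $U$ in polynomial time. Every move enlarges a scope, so there are polynomially many moves.

*Reduction to graph isomorphism.* Form the incidence graphs between rows and variables of the two saturations. Colour variables and component rows by their type, and give each sensor and channel row its own colour. In (a), also mark the root cause rows. In (c), give the starred rows one common colour and join $c$ to $c^*$. The required match exists exactly when the two coloured graphs are isomorphic.

*Hardness.* Take two nonempty graphs without isolated vertices. Add to each an apex adjacent to all its vertices, and let $G$ be the disjoint union of the results. Create a parentless component for each vertex of $G$. Create a component for each edge, fed by its two endpoints. Attach one sensor to all edge components.

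Only the singleton scopes of vertex components lie strictly inside other scopes. By the test in Section 4, only they could be enlarged. Each vertex lies in two edge scopes that share nothing else, so no move exists. Hence $\Gamma(H)$ is the automorphism group of $G$. The two apexes are indistinguishable exactly when the original graphs are isomorphic. □
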